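\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Rn}{R_{\mathrm{neutral}}}
\newcommand{\Ra}{R_{\mathrm{averse}}}
\newcommand{\Score}{\textnormal{\textsc{Score}}}
\newcommand{\Settle}{\textnormal{\textsc{Settle}}}

\title{The Price of Ex-post Replication-proofness\\ in Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit model of Shin, Lee and Ok, agents register arms, collect the rewards of those arms, and may register copies. Known replication-proof algorithms rely on what the agents know: each agent either knows its best arm or regards its arms as identically distributed. We ask what it costs to make copying useless whatever the agents believe. This is possible only if the principal may leave rounds empty, and the cost is exponential if means can approach zero. Allowing empty rounds and bounding the means away from zero, we determine the minimax regret up to logarithmic factors. For $n$ agents with at most $L$ arms each and horizon $T$, it is $(L+\sqrt{nL})\sqrt T$ for risk-neutral agents and $L\sqrt{nT}$ for risk-averse agents, compared with $\sqrt{nLT}$ without incentive constraints. The lower bounds use real improvements that cannot be told from copies. The algorithms use a score that decreases with every copy and can be estimated from a number of samples independent of the number of arms.
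\end{abstract}

\section{Introduction}
A platform that runs a multi-armed bandit (MAB) algorithm on submitted content may reward providers for submitting the same item many times. Shin, Lee and Ok \cite{SLO} formalized this problem and proposed Hierarchical UCB (H-UCB), which selects first an agent and then one of its arms. Under H-UCB, the recommended strategy of an agent who knows its best arm is to register that arm alone. Shin, Esmaeili and Hajiaghayi \cite{SEH} studied the other extreme, an agent whose means are drawn independently from a single prior, so that it has no reason to favor any arm.

A provider between these extremes has a favorite item but is not sure of it. It may register everything and then copy the favorite. Neither guarantee covers this behavior, and the platform does not know what the provider believes. The natural requirement is therefore \emph{ex-post} replication-proofness: whatever the means are, adding a copy of any registered arm does not help its owner.

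This requirement works against learning. A copy of the best arm makes the bandit problem easier, and the algorithm has to cancel that advantage without knowing which arms are copies. We determine how much regret this costs. Our contributions are the following, where $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ln T$ and all rates are capped at $T$.
\begin{enumerate}
\item[(a)] We show that an ex-post replication-proof algorithm must sometimes abstain, that its regret is exponential in $L$ if means can approach zero, and that it cannot have logarithmic regret on every fixed instance.
\item[(b)] We prove the lower bounds $\widetilde\Omega((L+\sqrt{nL})\sqrt T)$ for risk-neutral agents and $\widetilde\Omega(L\sqrt{nT})$ for risk-averse agents.
\item[(c)] We give an algorithm that is exactly ex-post replication-proof for all risk-averse agents and has regret $\widetilde O(L\sqrt{nT})$.
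\item[(d)] We show that random audits reduce the regret to $\widetilde O((L+\sqrt{nL})\sqrt T)$ for risk-neutral agents.
\end{enumerate}
Up to logarithms, deterring risk-averse agents thus multiplies the minimax regret by $\sqrt L$. Deterring risk-neutral agents multiplies it by $1+\sqrt{L/n}$, so it is free once there are as many agents as arms per agent.

Section~\ref{sec:model} gives the model, Section~\ref{sec:prelim} the results in (a), and Section~\ref{sec:main} the main theorems. The proofs are in Appendices~\ref{app:tools} and~\ref{app:proofs}.

\subsection{Related Work}
The closest works are \cite{SLO} and \cite{SEH}. The latter shows that H-UCB fails for Bayesian agents and replaces it by a hierarchical explore-then-commit algorithm. Its main guarantees assume that each agent's means are i.i.d.\ from a discrete prior whose minimum gap is known to the algorithm. Ours hold for all beliefs, including asymmetric and correlated ones, and need no gap. On the other hand, the algorithm of \cite{SEH} never abstains and also induces agents to register every original arm, which we do not claim. We are not aware of an earlier result showing that replication-proofness changes the minimax rate. Outside bandits, Hays et al.\ \cite{HLFR} obtain approximate clone-robustness for model rankings by asking producers to rank their own submissions.

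We borrow several techniques. Lower bounds from two priors with matching moments come from functional estimation \cite{LNS,CL}; we apply the method repeatedly, with one of the two priors supported on copies. The log-barrier is a standard regularizer for bandits \cite{FLLST}; we use its optimal value as an agent's score and estimate it by a variant of Sequential Halving \cite{KKS}. We also use UCB \cite{ACF}, successive elimination \cite{EMM}, exponential perturbations \cite{KV} and inverse-probability weighting. Rare large transfers that are correct in expectation appear in the truthful mechanisms of \cite{BKS}.

\section{System model}\label{sec:model}
Each agent $i\in[n]$ registers a finite nonempty set $\cS_i$ of Bernoulli arms. Arm $a$ has mean $\mu(a)\in[1/4,1]$. A \emph{copy} of $a$ is a new arm with the same mean and independent rewards. The principal knows $T$ and the owner of each arm, and sees each agent's arms in uniformly random order. In each of $T$ rounds it either pulls an arm and observes the reward, or \emph{abstains} and gets zero. Abstention and the floor on the means depart from \cite{SLO}, and Section~\ref{sec:prelim} shows why both are needed. The value $1/4$ is chosen for convenience.

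\subsection{Strategic Agent}
Let $v_i(\cS)$ be the random total reward from the arms of agent $i$ under the profile $\cS=(\cS_1,\dots,\cS_n)$. The agent maximizes $\E[U(v_i)]$ for a non-decreasing utility function $U$.

\begin{definition}[Ex-post replication-proofness]
An algorithm is ex-post replication-proof for $U$ if
\begin{equation}\label{eq:rp}
\E[U(v_i(\cS_i',\cS_{-i}))]\le \E[U(v_i(\cS_i,\cS_{-i}))]
\end{equation}
for every profile $\cS$, every $i$, and every $\cS_i'$ obtained by adding to $\cS_i$ copies of arms in $\cS_i$. We say that this holds for risk-neutral agents if it holds for $U(v)=v$, and for risk-averse agents if it holds for every non-decreasing concave $U$.
\end{definition}

Averaging \eqref{eq:rp} shows that deleting copies never hurts an agent, under any belief about the means and the other agents. Point-mass beliefs give the converse. When no utility is mentioned we mean the risk-neutral notion, which is the weaker one.

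\subsection{Principal's objective}
Let $\mu_i^\star=\max_{a\in\cS_i}\mu(a)$, $\mu^\star=\max_i\mu_i^\star$, $\Delta_i=\mu^\star-\mu_i^\star$ and $\Delta(a)=\mu^\star-\mu(a)$. We measure regret against the best registered arm:
\[
\Reg(\cS)=T\mu^\star-\sum_i\E[v_i(\cS)].
\]
An empty round therefore costs the full $\mu^\star$. Let $\Rn(n,L,T)$ and $\Ra(n,L,T)$ be the infima of $\sup\{\Reg(\cS):\max_i|\cS_i|\le L\}$ over algorithms that are ex-post replication-proof for risk-neutral and risk-averse agents, respectively. An algorithm may depend on $L$, but must satisfy \eqref{eq:rp} for strategies of every size.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $T$ exceeds a sufficiently large absolute constant.

\section{Preliminary}\label{sec:prelim}
We begin with the two modeling choices.

\begin{proposition}\label{p:abstain}
For every $n$, no algorithm that pulls an arm in every round is ex-post replication-proof.
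\end{proposition}

\begin{proposition}\label{p:floor}
Suppose that means may lie anywhere in $[0,1]$, and let $L\ge3$. Every ex-post replication-proof algorithm has regret at least $\frac12\min\{T,2^{L-3}\}$ on some profile with at most $L$ arms per agent.
\end{proposition}

The next result rules out an analogue of the logarithmic regret of H-UCB. This is why we study minimax regret.

\begin{proposition}\label{p:log}
Let agent $1$ register three arms of mean $1/2$, and every other agent one arm of mean $1/4$. Every ex-post replication-proof algorithm has regret at least $c\sqrt{T/\ln T}$ on this profile.
\end{proposition}

\section{Main result}\label{sec:main}
\subsection{Lower bounds}
\begin{theorem}\label{t:lower}
If $nL\ge2$, then
\[
\Rn(n,L,T)\ge \frac{c\min\{T,(L+\sqrt{nL})\sqrt T\}}{\ln^{5/2}T},
\qquad
\Ra(n,L,T)\ge \frac{c\min\{T,L\sqrt{nT}\}}{\ln^{5/2}T}.
\]
\end{theorem}

Consider an agent whose means form a staircase with steps slightly smaller than $1/\sqrt T$. We construct two random ways to add an arm. The first always adds a copy, and the second often adds a new top step. No algorithm can distinguish them, so neither can be rewarded. After about $L$ additions the best mean has risen by about $L/\sqrt T$, while the agent's reward has not risen. A risk-averse agent may care only about its first $O(T/n)$ rewards, and then the steps can be $\sqrt n$ times larger.

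\subsection{Hierarchical Quota Elimination}
Our algorithms choose a reward \emph{quota} for each agent and then pull its arms until the quota is met. The quotas are computed from the following score. For a set of arms $S$ and $\delta>0$, let
\begin{equation}\label{eq:F}
F_\delta(S)=\max_{p}\sum_{a\in S}\bigl(p_a\mu(a)+\delta\ln p_a\bigr),
\end{equation}
where $p$ ranges over positive probability vectors on $S$. Each copy lowers $F_\delta$ by at least $\delta\ln4$, and $F_\delta$ is within $\widetilde O(|S|\delta)$ of the best mean. Its key property is that $\widetilde O(\delta^{-2})$ pulls estimate it to within $\delta/2$. Estimating the best mean to this accuracy can take about $|S|$ times as many.

Put $\Lambda=\lceil12\ln T\rceil$. We use three components.

\paragraph{$\Score(S,\delta)$.}
Let $m_0$ be the power of two in $[2/\delta,4/\delta)$, let $N_m=\lceil16\Lambda/(m\delta^2)\rceil$, and set $A_{m_0}=S$.
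\begin{enumerate}
\item For $m=m_0,m_0/2,\dots,2$, pull each arm of $A_m$ exactly $N_m$ times. Using the empirical means of this phase, let $A_{m/2}$ consist of the arms that are both among the best $m$ and within $m\delta$ of the best.
\item Let $m(a)=\min\{m:a\in A_m\}$. Pull each $a\in S$ another $N_{m(a)}$ times. Return the value of \eqref{eq:F} with these last empirical means in place of $\mu$.
\end{enumerate}

\paragraph{$\Settle(V_1,\dots,V_n)$.}
Put $\bar V_j=\lfloor V_j+\xi\rfloor$ with $\xi$ uniform on $[0,1)$. For each agent $j$ in turn, run a fresh copy of UCB on $\cS_j$ until the agent's total reward, including earlier rewards, is at least $\bar V_j$. An arm pulled $N$ times has exploration bonus $\sqrt{\Lambda/N}$. When all quotas are met, abstain.

\paragraph{Wrapper.}
Discard all agents with more than $L$ arms. With probability $1-1/T$, run the main algorithm on the remaining agents, stopping at round $T$. Otherwise choose $i\in[n]$ uniformly. If $i$ was not discarded, then with probability $1/|\cS_i|$ pull one of its arms until the first reward of $1$. Abstain in all other rounds. This small lottery outweighs the failure probabilities in our analysis and makes \eqref{eq:rp} exact.

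\paragraph{Algorithm 1: Hierarchical Quota Elimination (H-QE).}
Let $\delta_k=2^{-k}/L$, $\epsilon_k=2^{-k}\Lambda$ and $W_k=100\Lambda^2L^24^k$. Let $K$ be the largest integer with $nW_K\le T/16$, and let $\rho=C\epsilon_K$ for a large constant $C$. If $\rho>1/16$, always abstain. Otherwise run the following inside the wrapper, with all agents initially active.
\begin{enumerate}
\item For $k=0,\dots,K$, compute $s_{j,k}=\Score(\cS_j,\delta_k)$ for each active agent $j$. Deactivate the agents whose score is more than $4\epsilon_k$ below the highest.
\item Let $k_j$ be the last level at which $j$ was scored. Let the winner $w$ be the agent with the highest score at level $K$, breaking ties by index.
\item Call $\Settle$ with $V_j=W_{k_j}$ for $j\ne w$ and $V_w=T(s_{w,K}-\rho)-\sum_{j\ne w}V_j$.
\end{enumerate}

\begin{theorem}\label{t:averse}
H-QE is ex-post replication-proof for risk-averse agents. If every agent registers at most $L$ arms, its regret is $O(L\sqrt{nT}\ln^2T)$.
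\end{theorem}

\subsection{Hierarchical Quotas with Audits}
When all agents are nearly tied, H-QE must score each of them from $T/n$ pulls. For risk-neutral agents the quotas need only be correct in expectation. We can therefore score a few randomly chosen agents accurately and scale up their quotas. Random perturbations leave only a few agents in contention for first place, and these are always audited.

\paragraph{Algorithm 2: Hierarchical Quotas with Audits (H-QA).}
Let $H=T/\Lambda^2$ and $\delta=500\Lambda^2/\sqrt T$. Let $r=2^{-K}$ be the smallest power of two that is at least $L\Lambda\delta+8\Lambda^2\sqrt{nL/T}$. Let $\rho=C\Lambda r$ for a large constant $C$, and put
\[
\psi(y)=e^{-y}+\frac1{n(1+y)}\qquad(y\ge0).
\]
If $\rho>1/16$, always abstain. Otherwise run the following inside the wrapper.
\begin{enumerate}
\item \emph{Screen.} Start with all arms active. For $k=0,\dots,K$, pull each active arm $\Lambda4^k$ times, and deactivate those whose empirical mean in this phase is more than $12\Lambda2^{-k}$ below the best. Record each arm's empirical mean in its last phase. Let $\tilde s_j$ be the largest record in $\cS_j$, and let $X_j$ be the reward that $j$ has earned.
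\item \emph{Perturb.} Draw independent $G_j\sim\mathrm{Exp}(1)$. Put $\tilde Z_j=\tilde s_j+2rG_j$ and $\tilde y_j=(\max_l\tilde Z_l-\tilde Z_j)/r$.
\item \emph{Audit.} Draw independent $\alpha_j\sim\mathrm{Bernoulli}(q_j)$, where $q_j=\min\{1,55\psi(\tilde y_j)\}$. If $\alpha_j=1$, compute $s_j=\Score(\cS_j,\delta)$ and $Z_j=s_j+2rG_j$. Let $w$ maximize $Z_j$ among the audited agents, and put $y_j=(Z_w-Z_j)/r$ for these agents.
\item \emph{Settle.} For $j\ne w$ put
\[
V_j=X_j+\frac{\alpha_j}{q_j}\bigl(2H\psi(y_j)-X_j\bigr),\qquad
D_j=\frac{\alpha_j}{q_j}\,8Hr\,y_j\psi(y_j).
\]
Put $V_w=T(Z_w-\rho)-\sum_{j\ne w}(V_j+D_j)$ and call $\Settle$.
\end{enumerate}
The value $y_j$ is needed only when $\alpha_j=1$. The deduction $D_j$ reserves the extra rounds that a weak agent needs to meet a large quota.

\begin{theorem}\label{t:neutral}
H-QA is ex-post replication-proof for risk-neutral agents. If every agent registers at most $L$ arms, its regret is $O((L+\sqrt{nL})\sqrt T\ln^4T)$.
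\end{theorem}

Theorems~\ref{t:lower}--\ref{t:neutral} determine both minimax rates, up to powers of $\ln T$, whenever $nL\ge2$. Both algorithms also deter imperfect copies: the proofs give \eqref{eq:rp} whenever the added arms have means at most $\mu_i^\star$.

\section{Conclusion}
Replication can be deterred with no assumption on the agents' beliefs. Because a small improvement cannot be told from a copy, the principal must give up about $\sqrt T$ in reward for each arm of the best agent. For risk-neutral agents, this is the only addition to the usual cost of learning. For risk-averse agents, the cost per arm rises to about $\sqrt{nT}$.

\appendix
\section{Open problems and future directions}
\paragraph{Withheld arms.}
Our score charges for every arm, so an uncertain agent may withhold an original arm that is unlikely to be its best. We do not bound the resulting loss. Under arbitrary beliefs, the optimal equilibrium regret against the best \emph{original} arm remains open.

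\paragraph{Sharper and anytime guarantees.}
We have not optimized logarithms or constants, and the constants are far too large for practical use. Our algorithms also use $L$ and $T$, and do not cover the discounted utilities considered in \cite{SLO}.

\section{Preliminaries to The Analysis}\label{app:tools}
In this appendix we assume $nL\le T$, which holds for both algorithms when $\rho\le1/16$. \emph{With high probability} (w.h.p.) means with probability $1-O(T^{-10})$. The \emph{internal regret} of a pull of $a\in\cS_j$ is $\mu_j^\star-\mu(a)$.

We give every potential call of $\Score$ its own independent reward sequences. Its output is then defined even if the call is never made, and does not depend on the other agents.

\subsection{The score}
Let $S$ have $\ell$ arms and best mean $\mu_S^\star$, and let $1/T\le\delta\le1/\ell$.

\begin{lemma}\label{l:F}
We have $\mu_S^\star-\ell\delta(1+\ln T)\le F_\delta(S)\le\mu_S^\star$. Adding an arm of mean at most $\mu_S^\star$ lowers $F_\delta$ by at least $\delta\ln4$.
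\end{lemma}
\begin{proof}
The upper bound is clear. For the lower bound, give weight $\delta$ to every arm except one best arm, which gets the remaining weight of at least $\delta$.

Now add an arm $b$, take any weights on $S\cup\{b\}$, and move the weight of $b$ to a best arm $a\in S$. The linear part of \eqref{eq:F} does not decrease. The logarithmic part increases by at least $\delta\ln4$, since $p_ap_b\le(p_a+p_b)^2/4\le(p_a+p_b)/4$.
\end{proof}

\begin{lemma}\label{l:score}
$\Score(S,\delta)$ makes at most $68\Lambda^2/\delta^2$ pulls. With probability $1-O(T^{-12})$, its internal regret is $O(\ell\Lambda^2/\delta)$ and its output $s$ satisfies $|s-F_\delta(S)|\le\delta/2$.
\end{lemma}
\begin{proof}
There are at most $\Lambda$ values of $m$. For each of them, $|A_m|\le\min\{\ell,2m\}$ and $N_m\le17\Lambda/(m\delta^2)$. Each of the two steps makes at most $\sum_m|A_m|N_m$ pulls, which gives the first claim.

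Let $p$ attain \eqref{eq:F}. The Lagrange condition gives $p_a=\delta/(\nu-\mu(a))$ for some $\nu>\mu_S^\star$. A best arm has weight at least $1/\ell$, so $\nu\le\mu_S^\star+\ell\delta$. Hence $p_a\ge\delta/2\ge1/m_0$ for all $a$. By Hoeffding's inequality, an empirical mean of $N_m$ fresh pulls has error at most $\delta\sqrt m/4$, except with probability $2e^{-2\Lambda}$. Assume that all these bounds hold.

\emph{Heavy arms survive.} We claim that $p_a\ge1/m$ implies $a\in A_m$. This is true for $m_0$. Suppose it is true for $m$, and let $p_a\ge2/m$. Then $a\in A_m$ and $\nu-\mu(a)\le m\delta/2$. Any $b\in A_m$ that is empirically at least as good as $a$ satisfies
\[
\nu-\mu(b)\le m\delta/2+\delta\sqrt m/2\le m\delta,
\]
so $p_b\ge1/m$. There are at most $m$ such arms, including $a$. Since all means are below $\nu$, arm $a$ is also empirically within $m\delta$ of the best. Thus $a\in A_{m/2}$, which proves the claim. It follows that $p_a\le2/m(a)$ for every $a$.

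\emph{Internal regret.} Every $a\in A_m$ has $\mu_S^\star-\mu(a)\le3\delta\max\{m,\ell\}$. This is trivial for $m=m_0$. Otherwise let $m'\le m_0$ be the smallest power of two that is at least $\max\{2m,\ell\}$. A best arm lies in $A_{m'}$ and $a\in A_{m'/2}$, so the gap is at most $m'\delta+\delta\sqrt{m'}/2\le3\delta\max\{m,\ell\}$. Multiplying by $2|A_m|N_m$ gives $O(\ell\Lambda/\delta)$ for each $m$.

\emph{Accuracy.} Let $e_a$ be the error of the final empirical mean of $a$, and put $x_a=p_ae_a/\delta$. Given Step 1, the errors are independent, and $\sum_ap_a^2/N_{m(a)}\le\delta^2/(8\Lambda)$. Hoeffding's inequality gives $|\sum_ax_a|\le1/4$, except with probability $2e^{-\Lambda}$. Also $x_a^2\le p_a^2m(a)/16\le p_a/8$.

Write any positive probability vector as $(p_az_a)_a$. Since $\sum_ap_a(z_a-1)=0$ and $p_a(\mu(a)-\nu)=-\delta$, its empirical objective equals
\[
F_\delta(S)+\delta\sum_a\bigl(1-z_a+z_ax_a+\ln z_a\bigr).
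\]
Taking $z\equiv1$ gives $s\ge F_\delta(S)-\delta/4$. The maximum of the summand over $z_a>0$ is $-\ln(1-x_a)$, which is at most $x_a+x_a^2$ because $|x_a|\le1/2$. Hence $s\le F_\delta(S)+\delta/4+\delta/8$.
\end{proof}

Call a run of $\Score$ \emph{accurate} if the conclusions of Lemma~\ref{l:score} hold. Let $s$ and $s'$ be accurate outputs for $S$ and for $S$ with copies added. Lemma~\ref{l:F} and $\ln4>1$ give
\begin{equation}\label{eq:score}
|s-\mu_S^\star|\le\ell\Lambda\delta,\qquad s'<s.
\end{equation}

\subsection{Meeting the quotas}
\begin{lemma}\label{l:settle}
In both algorithms the following implication holds w.h.p. Suppose that when $\Settle$ is called, each agent $j$ has earned at most $V_j$, the total internal regret so far is $I$, and
\begin{equation}\label{eq:feasible}
\sum_jV_j(1+4\Delta_j)\le T\mu^\star-4I-28\sqrt{nL\Lambda T}.
\end{equation}
Then $v_j=\bar V_j$ for every $j$.
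\end{lemma}
\begin{proof}
By the Hoeffding and Azuma inequalities, two events hold w.h.p. First, all confidence intervals used by UCB are valid. Second, for all $j$ and $t\le T$, the first $t$ pulls of agent $j$ yield at least the sum of their means minus $\sqrt{\Lambda t}$.

On the first event, a UCB pull of an arm with $N\ge1$ earlier pulls has internal regret at most $2\sqrt{\Lambda/N}$. So $t$ rounds of UCB have internal regret at most $5\sqrt{L\Lambda t}$. Let $T_j$ be the total number of pulls of agent $j$, and let $I_j$ be its part of $I$. Rewards are binary, so $v_j\le\bar V_j$. Therefore
\[
T_j\mu_j^\star\le V_j+1+I_j+6\sqrt{L\Lambda T_j}.
\]
Multiply by $\mu^\star/\mu_j^\star\le\min\{4,1+4\Delta_j\}$ and sum over $j$. By Cauchy--Schwarz and \eqref{eq:feasible},
\[
\mu^\star\sum_jT_j\le\sum_jV_j(1+4\Delta_j)+4n+4I+24\sqrt{nL\Lambda T}<T\mu^\star.
\]
Thus some round is empty, which happens only after all quotas are met.
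\end{proof}

\subsection{From approximate to exact incentives}
\begin{lemma}\label{l:wrap}
Let $U$ be non-decreasing. Suppose that the main algorithm satisfies \eqref{eq:rp} up to an additive $T^{-4}(U(1)-U(0))$ whenever there are at most $n$ agents and all strategies involved have at most $L$ arms. Then the wrapped algorithm is ex-post replication-proof for $U$. If no agent is discarded, the wrapper adds at most $1$ to the regret.
\end{lemma}
\begin{proof}
If $|\cS_i'|>L$, the agent gets nothing and \eqref{eq:rp} holds. Otherwise let $\ell=|\cS_i|<L$. Adding arms lowers the probability of receiving the lottery reward by at least
\[
\frac1{nT}\Bigl(\frac{1-(3/4)^T}{\ell}-\frac1{\ell+1}\Bigr)\ge\frac1{2nL^2T}\ge\frac1{2T^3}>T^{-4}.
\]
This outweighs any gain in the main algorithm. The lottery has probability $1/T$, which gives the claim about regret.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}
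\subsection{Proof of Proposition~\ref{p:abstain}}
Suppose that such an algorithm exists. For $x\in\{1/2,1\}^n$ and $\ell\in\mathbb N^n$, let $u_i(x,\ell)=\E[v_i]$ when each agent $j$ registers $\ell_j$ arms of mean $x_j$. No round is empty, so $\sum_iu_i(x,\ell)/x_i=T$.

Let $x'$ differ from $x$ only in coordinate $i$. Give agent $i$ one arm of mean $x_i'$ and $\ell_i-1$ arms of mean $x_i$. Then copy the former until the agent has $\ell_i'$ arms. Among $m$ identical arms in random order, the probability of ever pulling one of $d$ specified arms is at most $dT/m$. Comparing each of our two strategies with a homogeneous one and applying \eqref{eq:rp}, we get
\[
u_i(x',(\ell_i',\ell_{-i}))\le u_i(x,\ell)+T^2(1/\ell_i+\ell_i/\ell_i').
\]
Define $f_i(x)=\lim_{\ell_1}\cdots\lim_{\ell_n}u_i(x,\ell)$, with all limits along one free ultrafilter on $\mathbb N$. Taking limits in the order $\ell_n,\dots,\ell_{i+1},\ell_i',\ell_i,\dots,\ell_1$ gives $f_i(x')\le f_i(x)$. Exchanging $x$ and $x'$ shows that $f_i$ does not depend on $x_i$. However,
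\[
\sum_if_i(x)\prod_{j\ne i}x_j=T\prod_jx_j .
\]
The mixed difference in all $n$ coordinates is $0$ on the left and $T2^{-n}$ on the right, a contradiction.\qed

\subsection{Proof of Proposition~\ref{p:floor}}
Give every agent other than $1$ a single arm of mean $0$. When agent $1$ has $\ell$ arms of mean $0$, let $z_\ell$ be the expected number of pulls of each of them. Raise one of these means to $\epsilon$. As $\epsilon\to0$, the agent earns $\epsilon z_\ell+O(\epsilon^2)$, and after copying that arm it earns $2\epsilon z_{\ell+1}+O(\epsilon^2)$. Hence $z_{\ell+1}\le z_\ell/2$ and $z_L\le2^{1-L}T$.

Now give agent $1$ the $L$ means $(\epsilon,0,\dots,0)$, where $\epsilon T=\min\{T,2^{L-3}\}\ge1$. Until the first success, the run agrees with the run in which all means are zero. So a success occurs with probability at most $\epsilon z_L\le1/4$. The expected total reward is then at most $(1+\epsilon T)/4\le\epsilon T/2$.\qed

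\subsection{Proof of Proposition~\ref{p:log}}
Let $\epsilon=1/(100\sqrt{T\ln T})$. Consider the strategies $A=(\frac12,\frac12-\epsilon)$ and $A'=(\frac12,\frac12,\frac12-\epsilon)$ of agent $1$. By Pinsker's inequality, replacing $\epsilon$ by $0$ changes the law of either run by at most $\eta=1/48$ in total variation. When $\epsilon=0$, all arms of the agent have the same expected number of pulls.

Let $g'$ be the expected number of rounds not given to agent $1$ under $A'$. Let $T_1$ count the pulls of agent $1$. Under $A$, the worse arm has at least $\E[T_1]/2-\eta T$ expected pulls. Under $A'$, it has at most $T/3+\eta T$. Therefore
\[
\E_A[v_1]\le\frac T2-\frac{\epsilon T}2+\epsilon\eta T,\qquad
\E_{A'}[v_1]\ge\frac{T-g'}2-\frac{\epsilon T}3-\epsilon\eta T.
\]
By \eqref{eq:rp}, $g'\ge\epsilon T/4$.

Let $g$ be the corresponding quantity for $(\frac12,\frac12,\frac12)$. Consider the log-likelihood ratio of $A'$ to this strategy on the first $T$ rewards of the third arm. Under $A'$, it is a sum of $T$ independent terms, each with mean at most $4\epsilon^2$ and range at most $5\epsilon$. By Hoeffding's inequality it exceeds $1$ with probability at most $1/T$. Hence $g'\le eg+1$. The regret on the stated profile is at least $g/4=\Omega(\epsilon T)$.\qed

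\subsection{Proof of Theorem~\ref{t:lower}}
We use the classical lower bound \cite[Theorem 5.1 and its proof]{ACFS}: for $d\ge2$ Bernoulli arms with means in $[1/2,3/4]$, every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{dT}\})$. Abstention does not help, since an empty round can be replaced by a pull whose outcome is ignored. Thus
\begin{equation}\label{eq:classical}
\Ra\ge\Rn\ge c\min\{T,\sqrt{nLT}\}.
\end{equation}
Put $\kappa=\lceil2\log_2T\rceil$. If $L<2\kappa^2+2$ or $n>T/\kappa$, then \eqref{eq:classical} implies both claims. Assume from now on that neither holds.

Fix an integer $M\in[\kappa,T]$ and let $h=1/(30\kappa^2\sqrt M)$. Let $J+\kappa\sim\mathrm{Bin}(2\kappa,1/2)$. The $2\kappa$-th finite difference of a polynomial of degree less than $2\kappa$ vanishes, so
\begin{equation}\label{eq:moments}
\E[(-1)^JJ^{2m}]=0\qquad(0\le m<\kappa).
\end{equation}
In particular, $J$ is even with probability $1/2$. Let $P_x$ and $Q_x$ be the laws of $x-hJ^2$ conditioned on $J$ being odd and even, respectively. Then
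\[
\beta:=Q_x(\{x\})=2\tbinom{2\kappa}{\kappa}4^{-\kappa}\ge\kappa^{-1/2}.
\]

\begin{lemma}\label{l:tv}
Let $x\in[1/2,3/4]$. Draw a mean from $P_x$ or from $Q_x$, and then draw $N=8M$ Bernoulli rewards with that mean. The two laws of the reward sequence are within $T^{-2}$ in total variation.
\end{lemma}
\begin{proof}
Let $\sigma=\sqrt{x(1-x)}$. The likelihood ratio of mean $y$ to mean $x$ is $\prod_{t\le N}(1+d\chi_t)$, where $d=(y-x)/\sigma$ and $\chi_t=(R_t-x)/\sigma$ for the rewards $R_t$. Under mean $x$, the products of distinct $\chi_t$ are orthonormal. So the squared $L^2$ distance between the two mixture densities is
\[
\sum_m\tbinom Nm\bigl(\E_{Q_x}[d^m]-\E_{P_x}[d^m]\bigr)^2.
\]
The terms with $m<\kappa$ vanish by \eqref{eq:moments}. We always have $Nd^2\le8M\cdot\frac{16}3h^2\kappa^4\le1/16$, so the sum is at most $4\sum_{m\ge\kappa}16^{-m}$. By Cauchy--Schwarz, the total variation is at most $2^{-\kappa}\le T^{-2}$.
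\end{proof}

A \emph{staircase of height $b$} is a strategy whose set of means is $\{1/2+jh:j\in\mathbb Z,\ -\kappa^2\le j\le b\}$, with repetitions allowed. All these means are at least $2/5$. Let $S^{0}$ be the staircase of height $0$ with $\kappa^2+1$ arms. Put $\tau=\min\{L-\kappa^2-1,\lfloor1/(4h)\rfloor\}$. Then $\kappa^2\le\tau\le T$ and
\begin{equation}\label{eq:rise}
Th\tau\beta\ge c\,\kappa^{-5/2}\min\{T,\,LT/\sqrt M\}.
\end{equation}

\begin{lemma}\label{l:stair}
Suppose that the algorithm is ex-post replication-proof for $U(v)=\min\{v/M,1\}$. Fix $i$ and $\cS_{-i}$, and let $f(S)=\E[U(v_i(S,\cS_{-i}))]$. There is a random staircase $S^{\tau}$ with at most $L$ arms and height distributed as $\mathrm{Bin}(\tau,\beta)$ such that $\E[f(S^{\tau})]\le f(S^{0})+2/T$.
\end{lemma}
\begin{proof}
Let $S$ be a staircase of height $b<\tau$, and put $x=1/2+(b+1)h\le3/4$. An added arm with mean drawn from $P_x$ is always a copy, so it does not increase $f$. An added arm with mean drawn from $Q_x$ raises the height by one with probability $\beta$, and is otherwise a copy.

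Couple these two experiments, using the same internal randomness and the same rewards for the old arms. By Lemma~\ref{l:tv}, the first $8M$ rewards of the new arm can be made to agree except with probability $T^{-2}$. By Hoeffding's inequality they contain at least $M$ successes, except with probability $e^{-M}\le T^{-2}$. When both events hold, the runs agree until agent $i$ has earned $M$ or the horizon ends. So $U(v_i)$ is the same in both runs.

Thus adding an arm from $Q_x$ increases $f$ by at most $2T^{-2}$ in expectation. Apply this step $\tau$ times, starting from $S^{0}$.
\end{proof}

\paragraph{Risk-neutral agents.}
Take $M=T$, so that $U$ is linear on $[0,T]$. Take $i=1$, and give every other agent one arm of mean $1/4$. Each round not given to agent $1$ loses at least $1/4$ and yields at most $1/4$ in expectation. Hence $\Reg\ge\sum_{j\ne1}\E[v_j]$, and so
\begin{equation}\label{eq:twice}
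2\,\Reg\ge T\mu^\star-\E[v_1].
\end{equation}
Average over $S^{\tau}$. The mean of $T\mu^\star$ is $T/2+Th\tau\beta$. Since $f(S^0)\le1/2$, the mean of $v_1$ is at most $T/2+2$. So some profile has regret at least $Th\tau\beta/2-1$. With \eqref{eq:rise} and \eqref{eq:classical}, this proves the first claim.

\paragraph{Risk-averse agents.}
For $n<8$, the second claim follows from the first. For $n\ge8$, take $M=\lceil8T/n\rceil\in[\kappa,T]$ and let every agent register $S^{0}$. Some agent $i$ has $\E[v_i]\le T/(2n)$, so $f(S^{0})\le1/16$ for this agent. Apply Lemma~\ref{l:stair} to it.

Since $\tau\beta\ge8$, Chebyshev's inequality shows that the height is at least $\tau\beta/2$ with probability at least $1/2$. Hence some staircase of at least this height has $f\le2(1/16+2/T)\le1/4$. On this staircase, $\E[v_i]\le Tf\le T/4$. All its means are at least $2/5$, so agent $i$ gets at most $5T/8$ rounds in expectation. Every other round loses at least $h\tau\beta/2$. The regret is therefore at least $\frac3{16}Th\tau\beta$, and \eqref{eq:rise} completes the proof.\qed

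\paragraph{Remark (careless replicators).}
In the risk-neutral construction, take $\tau=\lfloor1/(4h)\rfloor$ and then copy the top arm until half of the agent's arms are optimal. This cannot increase $\E[v_1]$, so \eqref{eq:twice} gives regret $\Omega(T/\sqrt{\ln T})$. For ex-post replication-proof algorithms, the bound $L$ therefore cannot be replaced by the assumption in \cite{SLO} that a constant fraction of each agent's arms attain its best mean.

\subsection{Proof of Theorem~\ref{t:averse}}
The choice of $K$ gives $40\Lambda^2L\sqrt{n/T}\le\epsilon_K\le80\Lambda^2L\sqrt{n/T}$. If $\rho>1/16$, always abstaining satisfies both claims. Otherwise $K\ge0$, and $1/T\le\delta_k\le1/L$ for $0\le k\le K$. W.h.p.\ all the potential calls defining the $s_{j,k}$ are accurate. We work on this event, where $|s_{j,k}-\mu_j^\star|\le\epsilon_k$ by \eqref{eq:score}.

\paragraph{Elimination levels.}
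An agent deactivated at level $k$ has $s_{j,k}<\mu^\star-3\epsilon_k$, so $\Delta_j>2\epsilon_k$. Thus an optimal agent stays active, and a deactivated agent scores strictly below it at all later levels. The maximum over active agents therefore equals the maximum over all agents. Consequently, $w$ maximizes $s_{j,K}$ over all agents, and
\begin{equation}\label{eq:levels}
k_j=\min\Bigl(\{K\}\cup\bigl\{k:\max_{l\ne j}s_{l,k}-s_{j,k}>4\epsilon_k\bigr\}\Bigr).
\end{equation}
An agent that survives level $k$ has $\Delta_j\le6\epsilon_k$. Since $\epsilon_0\ge1$, we get $\Delta_j\le12\epsilon_{k_j}$ for all $j$.

\paragraph{Regret.}
Before $\Settle$, agent $j$ gets at most $\sum_{k\le k_j}68\Lambda^2/\delta_k^2\le W_{k_j}$ pulls, so at most $T/16$ rounds are used. Also $|s_{w,K}-\mu^\star|\le\epsilon_K\le\rho\le1/16$, so
\[
T\ge V_w\ge T/8-nW_K\ge T/16\ge W_K.
\]
No agent has therefore exceeded its quota. Since $W_k\epsilon_k$ increases with $k$,
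\[
\sum_jV_j\Delta_j\le12(nW_K+T)\epsilon_K=O(T\epsilon_K).
\]
By Lemma~\ref{l:score}, $I=O(nL\Lambda^2/\delta_K)=O(nW_K2^{-K})=O(T\epsilon_K)$. Moreover, $\sqrt{nL\Lambda T}\le T\epsilon_K$ and $\sum_jV_j=T(s_{w,K}-\rho)$. So \eqref{eq:feasible} holds if $C$ is large enough. By Lemma~\ref{l:settle}, w.h.p.\ $v_j=\bar V_j$ for all $j$. The regret is $O(T\rho)=O(L\sqrt{nT}\ln^2T)$.

\paragraph{Incentives.}
Let $\cS_i'$ add copies to $\cS_i$, with $|\cS_i'|\le L$, and mark the corresponding run by primes. Use the same $\xi$ and the same scores of the other agents in both runs. W.h.p.\ the conclusions above hold in both, and $s'_{i,k}<s_{i,k}$ for all $k$ by \eqref{eq:score}. By \eqref{eq:levels}, $k_i'\le k_i$ and $k_j'\ge k_j$ for $j\ne i$.

If $i$ wins with the copies, it also wins without them, with a higher score and no larger deductions. If it loses with the copies, then $V_i'=W_{k_i'}\le W_{k_i}\le V_i$. In either case $v_i'\le v_i$. For non-decreasing concave $U$, it follows that
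\[
\E[U(v_i')]-\E[U(v_i)]\le O(T^{-10})(U(T)-U(0))\le O(T^{-9})(U(1)-U(0)).
\]
Lemma~\ref{l:wrap} completes the proof.\qed

\subsection{Proof of Theorem~\ref{t:neutral}}
We have $T\rho=O((L+\sqrt{nL})\sqrt T\ln^4T)$, so we may assume $\rho\le1/16$. Take $C\ge3$. The parameters satisfy $1/T\le\delta\le1/L$ and
\begin{equation}\label{eq:params}
L\Lambda\delta\le r,\qquad 64nL\Lambda^2\le Hr^2,\qquad 68\Lambda^2/\delta^2\le H/55^2,\qquad \Lambda r\le1/48 .
\end{equation}
Define $s_j$ and $Z_j$ for all agents, audited or not. Put $\theta=\max_jZ_j$ and $y_j=(\theta-Z_j)/r$. We will see that these agree with the values used by the algorithm. Let $\mathcal F$ be generated by the screening data, the potential runs of $\Score$, and the $G_j$.

\begin{lemma}\label{l:good}
There is an event $\mathcal G\in\mathcal F$, holding w.h.p., on which all runs of $\Score$ are accurate and:
\begin{enumerate}
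\item[(i)] $\mu^\star-r\le\theta\le\mu^\star+3\Lambda r$, and $|ry_j-\Delta_j|\le3\Lambda r$ for all $j$;
\item[(ii)] $\sum_j\psi(y_j)\le6\Lambda$;
\item[(iii)] screening gives agent $j$ at most $H/(n(1+y_j))$ pulls, and the sum of $\Delta(a)$ over all screening pulls is at most $Hr$;
\item[(iv)] $1/55\le\psi(\tilde y_j)/\psi(y_j)\le55$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
W.h.p.\ all scores are accurate, every $G_j$ is at most $\Lambda$, and every empirical mean in screening phase $k$ has error at most $2^{-k}$.

(i) By \eqref{eq:score} and \eqref{eq:params}, $|s_j-\mu_j^\star|\le r$. So $Z_j-\mu_j^\star$ and $\theta-\mu^\star$ both lie in $[-r,r+2\Lambda r]$.

(ii) It suffices to show that $\sum_je^{-y_j}\le5\Lambda$ w.h.p. This is trivial with at most $\Lambda$ agents. Otherwise condition only on the scores, and choose $z$ with $\sum_j\PP(Z_j>z)=\Lambda$. Then $\PP(\theta\le z)\le e^{-\Lambda}$. When $\theta>z$, we have $e^{-y_j}\le\zeta_j:=\min\{1,e^{(Z_j-z)/r}\}$. With $d=\max\{0,(z-s_j)/(2r)\}$,
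\[
\E[\zeta_j]=e^{-d}+\int_0^de^{2(g-d)}e^{-g}\,dg\le2e^{-d}=2\PP(Z_j>z).
\]
The $\zeta_j$ are independent and lie in $[0,1]$. Hence $\PP(\sum_j\zeta_j>5\Lambda)\le e^{(2(e-1)-5)\Lambda}\le e^{-\Lambda}$.

(iii) An optimal arm is never deactivated. So an arm pulled in phase $k$ has $\Delta(a)\le28\Lambda2^{-k}$. If $k$ is its last phase, its number of pulls is at most
\[
2\Lambda4^k\le2\Lambda r^{-2}\min\{1,28\Lambda r/\Delta(a)\}.
\]
The sum of $\Delta(a)$ over all pulls is thus at most $56nL\Lambda^2/r\le Hr$. By (i), $1+y_j\le\Delta_j/r+4\Lambda$, so $(1+y_j)\min\{1,28\Lambda r/\Delta_j\}\le32\Lambda$. Agent $j$ therefore gets at most $64L\Lambda^2/(r^2(1+y_j))\le H/(n(1+y_j))$ pulls.

(iv) An arm deactivated in phase $k$ has $\Delta(a)\ge10\Lambda2^{-k}$. So every arm's record has error at most $\max\{r,\Delta(a)/(10\Lambda)\}$. Since $g\mapsto-g+\max\{r,g/(10\Lambda)\}$ is decreasing,
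\[
|\tilde s_j-\mu_j^\star|\le\max\{r,\Delta_j/(10\Lambda)\}.
\]
Call $j$ \emph{near} if $\Delta_j\le10\Lambda r$, and \emph{far} otherwise. A near agent has $|\tilde Z_j-Z_j|\le2r$. A far agent has $Z_j,\tilde Z_j<\mu^\star-r$, so it attains neither maximum. Hence $|\max_l\tilde Z_l-\theta|\le2r$.

For near $j$ we get $|\tilde y_j-y_j|\le4$, and the claim follows from $|\psi'|\le\psi$ and $e^4<55$. For far $j$, (i) gives $y_j\ge0.7\Delta_j/r\ge7\Lambda$, and
\[
|\tilde y_j-y_j|\le3+\Delta_j/(10\Lambda r)\le y_j/2.
\]
For $y\ge3\Lambda$ we have $1\le n(1+y)\psi(y)\le2$. The ratio in (iv) therefore lies in $[1/4,4]$.
\end{proof}

\paragraph{The quotas are met.}
Work on $\mathcal G$. The agent attaining $\theta$ is almost surely unique. It has $\psi(y_j)\ge1$, so $q_j=1$ by (iv). It is therefore the winner $w$, and the algorithm uses the values $y_j$ defined above. Also $\sum_jq_j\le55^2\cdot6\Lambda$ by (ii) and (iv). By a Chernoff bound there are $O(\Lambda)$ audits w.h.p., and then $\Settle$ is reached after $O(\Lambda H)<T$ rounds.

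By (iii), $X_j\le H\psi(y_j)$. By (iv) and $\psi\le2$, we have $55^{-2}\le\psi(y_j)/q_j\le2$. By (i) and $\Delta_j\le3/4$, we have $ry_j\le1$. So every audited $j\ne w$ satisfies
\[
X_j+H/55^2\le V_j\le2H\psi(y_j)/q_j\le4H,\qquad 4ry_jV_j\le D_j\le16H.
\]
By \eqref{eq:params}, its quota covers its screening and audit rewards. An unaudited agent has $V_j=X_j$ and $D_j=0$, and $\sum_jX_j\le H$. Since $1/8\le\theta-\rho\le1$, the winner has $V_w\ge T/8-O(\Lambda H)\ge T/16$, which exceeds its earnings so far. Moreover $\sum_jV_j\le T$.

Use $\Delta_j\le ry_j+3\Lambda r$ for the audited agents, and $\sum_jX_j\Delta_j\le Hr$ for the others. This gives
\[
\sum_jV_j(1+4\Delta_j)\le\sum_jV_j+\sum_{j\ne w}D_j+12\Lambda rT+4Hr\le T\mu^\star-T\rho+16\Lambda rT.
\]
By (iii) and Lemma~\ref{l:score}, $I\le Hr+O(L\Lambda^3/\delta)=O(Tr)$. Also $\sqrt{nL\Lambda T}\le Tr$. So \eqref{eq:feasible} holds if $C$ is large enough, and w.h.p.\ $v_j=\bar V_j$ for all $j$.

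\paragraph{Expected rewards.}
On $\mathcal G$, define the quotas by their formulas for every outcome of the audit coins. Since $\E[\alpha_j\mid\mathcal F]=q_j$, the screening data cancel, and $\E[\bar V_i\mid\mathcal F]=\pi_i(Z)$, where
\begin{equation}\label{eq:pi}
\pi_i(Z)=\begin{cases}
2H\psi(y_i),& i\ne w,\\[2pt]
T(\theta-\rho)-2H\sum_{j\ne i}\psi(y_j)(1+4ry_j),& i=w.
\end{cases}
\end{equation}
On $\mathcal G$, the first expression lies in $[0,4H]$. By (ii), the second lies in $[T/8-60\Lambda H,\,T]\subset[4H,T]$. We also have $|\bar V_i|=O(T^2)$ on $\mathcal G$, whatever the coins show. Consequently
\begin{equation}\label{eq:mean}
\E[v_i]=\E[\pi_i(Z)\mathbf 1_{\mathcal G}]+O(T^{-8}).
\end{equation}

\paragraph{Regret.}
Splitting the sum at $y_j=\Lambda$ and using (ii) gives $\sum_jy_j\psi(y_j)\le6\Lambda^2+n\Lambda e^{-\Lambda}+1=O(\Lambda^2)$. So on $\mathcal G$,
\[
\sum_i\pi_i(Z)=T(\theta-\rho)-8Hr\sum_jy_j\psi(y_j)\ge T\mu^\star-O(T\rho).
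\]
By \eqref{eq:mean}, the regret is $O(T\rho)$.

\paragraph{Incentives.}
Let $\cS_i'$ add copies to $\cS_i$, with $|\cS_i'|\le L$. Use the same perturbations and the same scores of the other agents in both runs. On $\mathcal G\cap\mathcal G'$, \eqref{eq:score} gives $Z_i'<Z_i$, while $Z_j'=Z_j$ for $j\ne i$. There are three cases in \eqref{eq:pi}.
\begin{itemize}
\item If $i$ loses in both runs, then $y_i'>y_i$, and $\psi$ is decreasing.
\item If $i$ wins only without the copies, then $\pi_i(Z')\le4H\le\pi_i(Z)$.
\item If $i$ wins in both runs, then $\theta'<\theta$ and $y_j'<y_j$ for all $j\ne i$. The function $\psi(y)(1+4ry)$ is non-increasing because $4r\le1$.
\end{itemize}
In each case $\pi_i(Z')\le\pi_i(Z)$. By \eqref{eq:mean}, $\E[v_i']\le\E[v_i]+O(T^{-8})$. Lemma~\ref{l:wrap} completes the proof.\qed

\end{document}
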